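\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathscr E}
\newcommand{\F}{\mathscr F}
\newcommand{\G}{\mathscr G}
\newcommand{\Sol}{\mathscr S}
\newcommand{\W}{\mathcal W}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\HH}{\mathcal H}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title[Generic uniqueness for a class of evolution multivalued inequalities]{A class of evolution multivalued inequalities with boundary feedback of at most three components: generic uniqueness and nonsmooth optimal control}
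\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study unconstrained evolution inequalities in Hilbert spaces with a nonmonotone multivalued boundary feedback. The principal operator is Lipschitz and strongly monotone up to a lower order term; memory and planar convection are allowed. The feedback law acts pointwise, has at most three components and linear growth, and its averaged oscillation decays like some positive power. Our first result is that, for a dense $G_\delta$ set of loads in $L^2(0,T;V^*)$, the solution is unique and stable. No relaxed monotonicity, smallness condition, potential or comparison principle is assumed. This applies to dynamic viscoelastic contact and to planar Navier--Stokes flow with discontinuous nonmonotone friction. Our second result concerns laws whose extreme values can be approached along cones. For these, every solution for every load is a limit of unique solutions, and the best-case and worst-case optimal control problems with a continuous cost have the same value for a generic background load.
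\end{abstract}

\maketitle

\section{Introduction}

Hemivariational inequalities were introduced by Panagiotopoulos (see~\cite{Pan}) to describe multivalued and nonmonotone laws, such as friction with a sudden loss of resistance. Their existence theory is by now very general~\cite{MOS}. Zeng--R\u adulescu~\cite{ZR} studied existence and compactness for evolution quasi-variational inequalities with a multivalued feedback, a bifunction and a solution-dependent constraint. Since the state need not be unique, their optimal control problem minimizes the cost over the controls and also over the solution set. This raises two questions. How often does the load determine the state? When it does not, can a controller obtain the state that the minimization selects?

The uniqueness results closest to these questions are of three kinds.
\begin{itemize}
\item[$\bullet$] \emph{Relaxed monotonicity.} One assumes $(\xi_1-\xi_2)\cdot(z_1-z_2)\ge-c|z_1-z_2|^2$ on the graph of the law, often with $c$ small, and subtracts two solutions. See Mig\'orski--Ochal--Sofonea~\cite{MOS} (contact problems), Kalita~\cite{Kal} (parabolic problems), Fang et al.~\cite{FHMS} (Navier--Stokes flow) and Han--Zeng~\cite{HZ} (Stokes flow). This assumption excludes every downward jump of the law.
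\item[$\bullet$] \emph{Generic nonlinearities.} Orlicz~\cite{Orl} and Lasota--Yorke~\cite{LY} proved uniqueness for ordinary differential equations with a generic continuous vector field. In a mechanical model, perturbing the field means changing the material.
\item[$\bullet$] \emph{Regularization by noise.} A rough forcing restores uniqueness for ordinary differential equations (Davie~\cite{Dav}, Catellier--Gubinelli~\cite{CG}, Galeati--Gubinelli~\cite{GG}) and for semilinear stochastic equations~\cite{DFPR,ABOS}. These forcings are not square integrable in time. For the $p$-Laplace system with an interior law shifted along a rough path, Bechtold--Wichmann~\cite{BW} obtain existence for singular laws and uniqueness for monotone ones.
\end{itemize}
Scalar equations can also be studied by comparison~\cite{CLM}, but the systems of elasticity and fluid mechanics have no comparison principle.

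Here the law is kept fixed, and only the load varies, within the usual energy space. Let $V\subset H\subset V^*$ be an evolution triple of real separable Hilbert spaces with compact embeddings. Let $\Gamma$ be a complete finite measure space such that $Y:=L^2(\Gamma;\R^m)$ is separable, and let $\Gamma_T:=\Gamma\times(0,T)$. We write
\[
X:=L^2(0,T;V),\quad \Y:=L^2(\Gamma_T;\R^m),\quad \W:=\{u\in X\mid u'\in X^*\},\quad \Z:=C([0,T];H)\cap X,
\]
and $\W_0:=\{u\in\W\mid u(0)=0\}$. Recall that $\W$ embeds continuously in $\Z$.

\begin{problem}\label{P1}
Given $\E\in X^*$, find $u\in\W$ with $u(0)=u_0$ and $\xi\in\Y$ such that
\[
u'+\F(u)+\gamma^*\xi=\E\ \text{ in }X^*,\qquad \xi(x,t)\in\G(x,\gamma u(x,t))\ \text{ for a.e. }(x,t)\in\Gamma_T.
\]
\end{problem}

\noindent The operator $\gamma\colon V\to Y$ is a boundary trace. Hemivariational inequalities, and boundary bifunctions of the product form considered in~\cite{ZR}, reduce to this problem.

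Our first contribution is Theorem~\ref{T1}. Suppose that the principal part of $\F$ is Lipschitz and strongly monotone up to a lower order term, that $m\le3$, and that $\G$ has linear growth and an averaged oscillation of order $r^s$ for some $s>0$. Then Problem~\ref{P1} has a unique, stable solution for a dense $G_\delta$ set of loads in $X^*$. The oscillation condition admits piecewise H\"older laws and subdifferentials of semialgebraic functions or of differences of convex functions. We know of no earlier generic uniqueness theorem for evolution systems with such boundary laws.

Our second contribution is Theorem~\ref{T2}. If, in addition, the traces are dense in $Y$ and the extreme values of $\G$ can be approached along cones, then every solution is a limit of unique solutions. As a result, the best-case value used in~\cite{ZR} equals the worst-case value for a generic background load, for any continuous cost that is bounded below.

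The proof starts from the fact that traces of functions in $\W$ have only a quarter of a time derivative. This leaves room to add to the trace, at arbitrarily small cost in $\W$, a signal that fills a cube of $\R^3$ uniformly at every scale. The law is averaged along this signal. We show that the averaged law satisfies a Lipschitz estimate against \emph{all} perturbations of finite energy, including those rough enough to cancel the signal. No regularity theory for the equation is therefore needed.

Several ingredients are borrowed. Smoothing a law by a fast signal is the dither of control theory~\cite{ZS}, and our telescoping over scales is modelled on the nonlinear Young integral of~\cite{CG}. Choosing the state first and then reading off the load goes back to Fursikov's work on the Navier--Stokes equations~\cite{Fur}. Testing with the Hilbert transform in time is due to Kaplan~\cite{Kap}.

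We now collect the known results that will be used. The first is the quadratic case of Liu's existence theorem~\cite{Liu}.

\begin{proposition}\label{Liu}
Let $\mathcal B\colon(0,T)\times V\to V^*$ be measurable in $t$ and continuous in $v$. Suppose that there are $c,C>0$, $k\in L^2(0,T)$ and a continuous $\rho\colon V\to[0,\infty)$, bounded on bounded sets, such that
\begin{gather*}
\langle\mathcal B(t,v)-\mathcal B(t,w),v-w\rangle\ge-(\rho(v)+\rho(w))\|v-w\|_H^2,\\
\langle\mathcal B(t,v),v\rangle\ge c\|v\|_V^2-C\|v\|_H^2-k(t)^2,\qquad
\|\mathcal B(t,v)\|_{V^*}\le(k(t)+C\|v\|_V)(1+\|v\|_H).
\end{gather*}
Then $u'+\mathcal B(t,u)=f$, $u(0)=u_0$, has a solution in $\W$ for all $f\in X^*$ and $u_0\in H$.
\end{proposition}

The following facts on fractional Sobolev spaces are standard (see~\cite[Chapter 1]{LM} for these spaces). Item (ii) is immediate from the Gagliardo seminorm.

\begin{proposition}\label{Sob}
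\begin{itemize}
\item[{\rm(i)}] In one variable, $H^{1/4}\subset L^4$ and $H^{1/6}\subset L^3$, also for functions with values in a Hilbert space.
\item[{\rm(ii)}] If $P$ averages over each of $n$ equal subintervals of $(0,1)$ and $0<\sigma<1$, then $\|\phi-P\phi\|_{L^2}\le Cn^{-\sigma}\|\phi\|_{H^\sigma(0,1)}$.
\item[{\rm(iii)}] Multiplication by the indicator $\mathbf 1_I$ of an interval is bounded on $H^{1/4}(\R)$, uniformly in $I$.
\end{itemize}
\end{proposition}

Interpolating between (iii) and $\|\mathbf 1_I\phi\|_{L^2}\le|I|^{1/4}\|\phi\|_{L^4}$ gives
\begin{equation}\label{cut}
\|\mathbf 1_I\phi\|_{H^\sigma(\R)}\le C|I|^{1/4-\sigma}\|\phi\|_{H^{1/4}(\R)}\qquad(0<\sigma<1/4).
\end{equation}
Finally, we need the bang-bang principle (see~\cite[Chapter IV]{CV}) and the Kakutani--Fan--Glicksberg theorem.

\begin{proposition}\label{ext}
Let $F$ be a measurable multifunction on $\Gamma_T$ with nonempty compact convex values in $\R^m$, bounded by an $L^2$ function. Every measurable selection of $F$ is a weak limit in $\Y$ of measurable selections of the extreme points of $F$.
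\end{proposition}

\begin{theorem}\label{KFG}
Let $\mathcal K$ be a nonempty, bounded, closed and convex subset of a separable Hilbert space. A map $\mathcal K\to2^{\mathcal K}$ with nonempty convex values and sequentially weakly closed graph has a fixed point.
\end{theorem}

Section~\ref{S2} proves the generic uniqueness theorem and discusses particular cases. Section~\ref{S3} treats optimal control, and Section~\ref{S4} contains the conclusions.

\section{Generic uniqueness and stability results}\label{S2}

We denote by $\|\cdot\|_{1/2}$ the norm of $V_{1/2}:=[V,H]_{1/2}$, so that $\|v\|_{1/2}^2\le C\|v\|_H\|v\|_V$. The oscillation of the law is
\[
\omega(x,z,r):=\diam\G(x,z+[-r,r]^m),\qquad r\ge0.
\]
The hypotheses on the data are as follows, with constants $\alpha,L>0$.

\begin{enumerate}
\item[H($\F$):] $\F(u)(t)=A(t,u(t))+B(u(t),u(t))+(Ru)(t)$, where
\begin{enumerate}
\item[(i)] $A\colon(0,T)\times V\to V^*$ is measurable in $t$, $A(\cdot,0)\in X^*$, $A(t,\cdot)$ is $L$-Lipschitz, and
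\[
\langle A(t,v)-A(t,w),v-w\rangle\ge\alpha\|v-w\|_V^2-L\|v-w\|_H^2;
\]
\item[(ii)] $B\colon V\times V\to V^*$ is bilinear, $\langle B(v,v),v\rangle=0$ and $\|B(v,w)\|_{V^*}\le L\|v\|_{1/2}\|w\|_{1/2}$;
\item[(iii)] $R\colon X\to X^*$ satisfies $\|(Ru)(t)-(Rv)(t)\|_{V^*}\le L\int_0^t\|u-v\|_V$ for a.e. $t$.
\end{enumerate}
\item[H($\G$):] $m\le3$, and $\G\colon\Gamma\times\R^m\to2^{\R^m}$ has nonempty compact convex values. Moreover,
\begin{enumerate}
\item[(i)] $\G$ is product measurable (with the Borel sets of $\R^m$), $\G(x,\cdot)$ is upper semicontinuous, and $|\xi|\le L(1+|z|)$ for $\xi\in\G(x,z)$;
\item[(ii)] for every $\varrho>0$ there are $s_\varrho,C_\varrho>0$ such that
\[
\int_{[-\varrho,\varrho]^m}\omega(x,z,r)\,dz\le C_\varrho\,r^{s_\varrho}\quad\text{for all }x\in\Gamma,\ 0<r\le1.
\]
\end{enumerate}
\item[H($\gamma$):] $\gamma\colon V\to Y$ is linear, and there is a dense subspace $\mathcal D\subset V$ such that
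\begin{enumerate}
\item[(i)] $\|\gamma v\|_Y^2\le L\|v\|_H\|v\|_V$ for all $v\in V$;
\item[(ii)] $\gamma\mathcal D$ consists of bounded functions and contains the constant ones;
\item[(iii)] for $v\in\mathcal D$ and $0<\varepsilon\le1$ there is $v_\varepsilon\in V$ with
\[
\gamma v_\varepsilon=\gamma v,\qquad\|v_\varepsilon\|_V\le C_v\varepsilon^{-1/2},\qquad\|v_\varepsilon\|_{V^*}\le C_v\varepsilon^{3/2}.
\]
\end{enumerate}
\item[H($u_0$):] there is $u^0\in\W$ with $u^0(0)=u_0$ and $\gamma u^0=0$.
\end{enumerate}

\begin{remark}\label{R1}
The integral in H($\G$)(ii) is an averaged modulus of continuity in the sense of~\cite{SP}. Condition H($\gamma$)(iii) provides boundary layers of width $\varepsilon$. We verify the hypotheses in the main examples.

(i) \emph{Laws.} Condition H($\G$)(ii) is preserved under sums, under multiplication by locally H\"older functions of $z$, and under passing to smaller values. It holds for the following laws independent of $x$.
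\begin{itemize}
\item[$\bullet$] Suppose that, on bounded sets, the $r$-neighborhood of a closed set $S$ has volume $O(r^{s_1})$, and $\omega(z,r)\le Cr^{s_2}\dist(z,S)^{-k}$ when $\dist(z,S)\ge4r$, where $s_1,s_2>0$ and $k\ge0$. It suffices to split the integral at $\dist(z,S)=4r^\vartheta$ with $\vartheta>0$ small. This covers piecewise H\"older laws with jumps of either sign. By the \L ojasiewicz inequality, it also covers Clarke subdifferentials of locally Lipschitz semialgebraic functions.
\item[$\bullet$] Let $\G$ be maximal monotone with domain $\R^m$. A selection $g$ is locally of bounded variation~\cite{AA}. Monotonicity bounds $\omega(z,r)$ by a constant times the mean of $|g-c|$ on a ball of radius $Cr$ around $z$, for any $c\in\R^m$. The Poincar\'e inequality then gives $s_\varrho=1$. Hence Clarke subdifferentials of differences of convex functions are covered.
\end{itemize}

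(ii) \emph{Systems.} Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, let $\Gamma_D\subset\partial\Omega$ be closed and possibly empty, and let $\Gamma\subset\partial\Omega$ be measurable with $\overline\Gamma\cap\Gamma_D=\emptyset$. Let $\mathcal D$ consist of the Lipschitz maps $\overline\Omega\to\R^m$ vanishing near $\Gamma_D$, let $V$ be its closure in $H^1$, let $H=L^2$, and let $\gamma$ be the trace on $\Gamma$. Then H($\gamma$)(i) is the usual trace inequality, and (ii) is clear.

For (iii), fix $\chi\in C_c^\infty([0,\infty))$ with small support, $\chi(0)=0$ and $\chi'(0)=1$. By a partition of unity near $\overline\Gamma$, we may assume that $v$ is supported in a chart, away from $\Gamma_D$, in which $\Omega=\{x_d>\varphi(x')\}$. Set
\[
v_\varepsilon(x):=v(x',\varphi(x'))\,\chi'\big((x_d-\varphi(x'))/\varepsilon\big).
\]
Its $H^1$ norm is $O(\varepsilon^{-1/2})$. It is also the $x_d$-derivative of a function that vanishes on $\partial\Omega$ and has $L^2$ norm $O(\varepsilon^{3/2})$, which gives the bound in $V^*$. Every $u_0\in H$ satisfies H($u_0$), by the trace theorem of~\cite[Chapter 1]{LM} and the identity $[H_0^1,(H^1)^*]_{1/2}=L^2$ (see~\cite{CHM}).

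(iii) \emph{Planar fluids.} Let $\Omega\subset\R^2$ be bounded, smooth and simply connected. Let $H=\nabla^\perp H_0^1$ and $V=\nabla^\perp(H^2\cap H_0^1)$ be the spaces of solenoidal fields tangent to $\Gamma=\partial\Omega$, and let $\mathcal D=V\cap C^\infty(\overline\Omega;\R^2)$. Let $\delta(x)$ be the distance to $\Gamma$ and $\bar x$ the nearest boundary point. We take $m=1$ and $\gamma v:=v\cdot\nabla^\perp\delta$, the tangential velocity. Since $\|\nabla^\perp\psi\|_{V^*}\le C\|\psi\|_{L^2}$ for $\psi\in H_0^1$, the fields
\[
v_\varepsilon:=\nabla^\perp\big(\varepsilon\,(\gamma v)(\bar x)\,\chi(\delta(x)/\varepsilon)\big)
\]
satisfy H($\gamma$)(iii). The same formula produces constant traces. Every $u_0\in H$ satisfies H($u_0$), because $[H_0^2,L^2]_{1/2}=H_0^1$. The convection term $\langle B(v,w),z\rangle:=-\int_\Omega v\otimes w:\nabla z$ satisfies H($\F$)(ii), because $V_{1/2}\subset H^{1/2}\subset L^4$.
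\end{remark}

Fix a product measurable selection $g$ of $\G$. For $0\le a\le1$ put
\[
\G_a(x,z):=\operatorname{conv}\G(x,z+[-a,a]^m),\qquad g^a(x,z):=\int_{[0,1)^m}g(x,z+a\zeta)\,d\zeta\in\G_a(x,z).
\]
We omit $x$ from expressions such as $g(\gamma u)$. A function $u\in\W$ is called \emph{non-sliding} if $\G(\gamma u)$ is a singleton a.e. on $\Gamma_T$. Let $\Sol(\E)$ be the set of states $u$ solving Problem~\ref{P1}, and let
\[
\mathcal U:=\{\E\in X^*\mid\Sol(\E)\text{ consists of one state, and this state is non-sliding}\}.
\]
For $\E\in\mathcal U$ the feedback $\xi=g(\gamma u)$ is unique as well. Our main theorem reads as follows.

\begin{theorem}\label{T1}
Assume {\rm H($\F$), H($\G$), H($\gamma$)} and {\rm H($u_0$)}. Then $\mathcal U$ is a dense $G_\delta$ subset of $X^*$.

Moreover, let $\E\in\mathcal U$ have the solution $(u,\xi)$. If $\E_n\to\E$ in $X^*$, $a_n\to0$ in $[0,1]$, and $(u_n,\xi_n)$ is any solution with load $\E_n$ and law $\G_{a_n}$, then $u_n\to u$ in $\W$ and $\xi_n\to\xi$ in $\Y$.
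\end{theorem}

In the lemmas below, the hypotheses of Theorem~\ref{T1} are in force. We first note some direct consequences of them. The map $\F\colon\Z\to X^*$ is Lipschitz on bounded sets, since $\Z\subset L^4(0,T;V_{1/2})$. By H($\gamma$)(i) and the Aubin--Lions lemma, $\gamma$ is compact from $V$ to $Y$ and from $\W$ to $\Y$. By H($\G$)(ii), for each $x$ the set $\G(x,z)$ is a singleton for a.e. $z$.

Next, let $\gamma u_n\to\gamma u$ in $\Y$, $a_n\to0$ and $\xi_n\in\G_{a_n}(\gamma u_n)$. Upper semicontinuity and the growth bound give
\begin{equation}\label{usc}
\dist(\xi_n,\G(\gamma u))\to0\quad\text{in }L^2(\Gamma_T).
\end{equation}
By convexity, every weak cluster point of $\{\xi_n\}$ is a selection of $\G(\gamma u)$. It also follows that the map
\[
\mathcal A\colon\W\to X^*,\qquad\mathcal A(u):=u'+\F(u)+\gamma^*g(\gamma u),
\]
is continuous at every non-sliding $u$. Clearly $u\in\Sol(\mathcal A(u))$ whenever $u(0)=u_0$.

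The first lemma is of a known type, and its fixed point argument follows~\cite{ZR}.

\begin{lemma}\label{L1}
\begin{itemize}
\item[{\rm(i)}] For every $\E\in X^*$, Problem~\ref{P1} has a solution. The same holds with $g^a$, $0<a\le1$, in place of $\G$.
\item[{\rm(ii)}] Let $\E_n\to\E$ and $a_n\to0$, and let $(u_n,\xi_n)$ be a solution with load $\E_n$ and law $\G_{a_n}$. Then $\{(u_n,\xi_n)\}$ is bounded in $\W\times\Y$, and a subsequence of $\{u_n\}$ converges in $\Z$ to an element of $\Sol(\E)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $[u]_t:=\max_{[0,t]}\|u\|_H^2+\int_0^t\|u\|_V^2$, and consider the auxiliary problem
\begin{equation}\label{aux}
u'+\F(u)=f,\qquad u(0)=u_0.
\end{equation}
Testing with $u$ and using the inequalities of Young and Gronwall, we get
\begin{equation}\label{en1}
[u]_t\le C\Big(1+\int_0^t\|f\|_{V^*}^2\Big).
\end{equation}
Let $u_1,u_2$ be solutions for $f_1,f_2$, and let $w=u_1-u_2$. Then
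\[
|\langle B(u_1,u_1)-B(u_2,u_2),w\rangle|\le\tfrac\alpha4\|w\|_V^2+C\big(\|u_1\|_{1/2}^4+\|u_2\|_{1/2}^4\big)\|w\|_H^2,
\]
and testing with $w$ gives
\begin{equation}\label{en2}
[w]_t\le C\int_0^t|\langle f_1-f_2,w\rangle|,
\end{equation}
where $C$ depends on a bound for $\|u_i\|_\Z$. So \eqref{aux} has at most one solution. If $R=0$, it has one by Proposition~\ref{Liu}. In general, start from $u_1=0$ and let $u_{n+1}$ solve the equation without $R$ and with right-hand side $f-Ru_n$. By \eqref{en1}, $[u_{n+1}]_t\le C+C\int_0^t[u_n]_\tau d\tau$, so the iterates are bounded. By \eqref{en2}, $[u_{n+1}-u_n]_t\le C\int_0^t[u_n-u_{n-1}]_\tau d\tau$, so they converge to a solution.

Let $u(\E,\xi)$ be the solution for $f=\E-\gamma^*\xi$. We claim that
\begin{equation}\label{wc}
\E_n\to\E,\quad\xi_n\wto\xi\quad\Longrightarrow\quad u(\E_n,\xi_n)\to u(\E,\xi)\text{ in }\Z.
\end{equation}
Indeed, the sequence is bounded in $\W$, so every subsequence has a further subsequence whose traces converge in $\Y$. That subsequence is Cauchy in $\Z$ by \eqref{en2}, and its limit solves \eqref{aux} with $f=\E-\gamma^*\xi$.

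By H($\gamma$)(i), every measurable $\eta\in\G_1(\gamma u)$ satisfies
\begin{equation}\label{en3}
1+\int_0^t\|\eta\|_Y^2\le C+C\Big([u]_t\int_0^t[u]_\tau\,d\tau\Big)^{1/2}.
\end{equation}
Let $\mathcal K$ be the set of $\xi\in\Y$ with $1+\int_0^t\|\xi\|_Y^2\le Ke^{\lambda t}$ for all $t$. For $\xi\in\mathcal K$ and $u=u(\E,\xi)$, the right-hand side of \eqref{en3} is at most $C+CK\lambda^{-1/2}e^{\lambda t}$. Hence, for large $K$ and $\lambda$, the map sending $\xi$ to the set of measurable selections of $\G(\gamma u(\E,\xi))$ maps $\mathcal K$ into itself. Its graph is sequentially weakly closed by \eqref{wc} and \eqref{usc}, and Theorem~\ref{KFG} gives a solution. The same argument applies to $g^a$, which is continuous in $z$.

In (ii), the estimates \eqref{en1} and \eqref{en3} yield $[u_n]_t\le C+C\int_0^t[u_n]_\tau d\tau$, and the bounds follow. We pass to a subsequence with $\xi_n\wto\xi$ and apply \eqref{wc} and \eqref{usc}.
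\end{proof}

We now construct the signal. Let $\kappa\ge3$ be an integer, and put
\begin{equation}\label{par}
b:=2^\kappa,\qquad N:=b^4/2,\qquad\sigma:=\frac{\kappa-1}{4\kappa-1}\in\Big(\frac16,\frac14\Big).
\end{equation}
Thus $N^{1/4}=2^{-1/4}b$ and $N^\sigma=b/2$. Since $m\le3$, the number $b^m$ divides $N$; this is the reason for the restriction on $m$. Choose a map $\pi\colon\{0,\dots,N-1\}\to\{0,\dots,b-1\}^m$ that takes each value equally often. For $t\in[0,1)$ with base-$N$ digits $t_1,t_2,\dots$, define
\[
y_j(t):=\sum_{i=1}^jb^{-i}\pi(t_i),\qquad y(t):=\lim_{j\to\infty}y_j(t).
\]
We call the intervals $[iN^{-j},(i+1)N^{-j})$ the \emph{$j$-intervals}. On each of them, $y_j$ is constant and $y$ is uniformly distributed in the cube $y_j+b^{-j}[0,1]^m$.

The next lemma is the core of the paper.

\begin{lemma}\label{L2}
Let $G\colon\R^m\to2^{\R^m}$ be upper semicontinuous with nonempty compact values, let $g$ be a Borel selection, and let $\omega(z,r):=\diam G(z+[-r,r]^m)$. Suppose that
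\[
|\xi|\le M(1+|z|)\ \text{ for }\xi\in G(z),\qquad\int_{[-4,4]^m}\omega(z,r)\,dz\le Mr^s\ \text{ for }0<r\le4,
\]
and that $\kappa s\ge12$. Then there is $C=C(M,s,\kappa)$ such that
\begin{equation}\label{key}
\Big|\int_0^1(\xi-g(y))\cdot\phi\,dt\Big|\le C\|w\|_{H^{1/4}}\|\phi\|_{H^\sigma}
\end{equation}
for all $w\in H^{1/4}(0,1;\R^m)$, $\phi\in H^\sigma(0,1;\R^m)$ and measurable $\xi$ with $\xi\in G(y+w)$ a.e.
\end{lemma}

\begin{proof}
We write $\|\cdot\|_q$ for the norm of $L^q(0,1)$ and $P_j$ for averaging over the $j$-intervals. Put $r:=\|w\|_{H^{1/4}}$, and assume $\|\phi\|_{H^\sigma}=1$. Then $\|w\|_4\le Cr$ and $\|\phi\|_3\le C$. If $r=0$, then $\xi=g(y)$ a.e., because $y$ is uniformly distributed. If $r>b^{-8}$, then \eqref{key} follows from the growth bound. Otherwise, choose $n\ge1$ with
\[
b^{-8(n+1)}<r\le b^{-8n},\qquad\text{and put}\qquad J:=\kappa n,\qquad\lambda_j:=b^{-2n}(2/b)^j.
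\]
Since $2^J=b^n$, we have $\lambda_j\le b^{-n-j}$ for $j\le J$.

\smallskip\noindent{\bf Step 1.} {\it Outside a small set, $w$ oscillates much less than $y$.}

Let $\delta_0:=P_0w$ and $\delta_j:=P_jw-P_{j-1}w$. Proposition~\ref{Sob}(ii) gives
\begin{equation}\label{del}
\|\delta_j\|_2\le Cr\,2^{j/4}b^{-j}.
\end{equation}
Let $j_*(t)\in\mathbb N\cup\{\infty\}$ be the first $j\ge1$ with $|\delta_j(t)|>\lambda_j$, and let
\[
w_j:=\sum_{0\le i\le j,\ i<j_*}\delta_i,\qquad Z:=\{j_*<\infty\}.
\]
The function $w_j$ is constant on $j$-intervals, $|w_j-w_{j-1}|\le\min\{|\delta_j|,\lambda_j\}$, and $|w_j|\le1$. Since $|w_j|\le\sup_i|P_iw|$, Doob's inequality gives $\|w_j\|_4\le Cr$. The limit $w_\infty:=\lim w_j$ equals $w$ a.e. outside $Z$. By Chebyshev's inequality,
\[
|Z|\le\sum_{j\ge1}\lambda_j^{-2}\|\delta_j\|_2^2\le Cr^2b^{4n}\le Cr^{3/2}.
\]
Set $\tilde\xi:=\xi$ outside $Z$ and $\tilde\xi:=g(y+w_\infty)$ on $Z$. Then $\tilde\xi\in G(y+w_\infty)$ a.e., and
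\begin{equation}\label{bad}
\|\xi-\tilde\xi\|_{3/2}\le C\big(|Z|^{2/3}+\|w\|_{3/2}\big)\le Cr.
\end{equation}

\smallskip\noindent{\bf Step 2.} {\it The perturbed signal does not concentrate where $G$ oscillates.}

Let $j\le J$. Let $v_0,\dots,v_j$ be such that $v_i$ is constant on $i$-intervals, $|v_i-v_{i-1}|\le\lambda_i$ and $|v_j|\le1$. We claim that
\begin{equation}\label{nc}
\|\omega(y_j+v_j,2b^{-j})\|_q\le C\,2^{-12j/q}\qquad(1\le q\le6).
\end{equation}
Fix $p\in\R^m$ and put $E_k:=\{t\mid|y_k+v_k-p|_\infty\le2b^{-k}\}$. For $i<k\le j$ we have
\[
|y_k-y_i|_\infty\le b^{-i}-b^{-k},\qquad|v_k-v_i|\le b^{-n}(b^{-i}-b^{-k}),
\]
and therefore $E_k\subset E_i$. If also $k-i\le n$, then $|v_k-v_i|\le b^{-k}$, so that
\[
|y_k+v_i-p|_\infty\le3b^{-k}\quad\text{on }E_k.
\]
The set $E_i$ is a union of $i$-intervals. On each of them, $v_i$ is constant and $y_k$ is equidistributed over $b^{m(k-i)}$ points of $b^{-k}\mathbb Z^m$. At most $7^m$ of these points satisfy the last inequality. Hence $|E_k|\le7^mb^{-m(k-i)}|E_i|$. We can pass from $0$ to $j\le\kappa n$ in at most $\kappa$ such steps, so
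\[
|E_j|\le7^{m\kappa}b^{-mj}\quad\text{for every }p.
\]
Now $\omega(z,2b^{-j})\le\omega(p,4b^{-j})$ whenever $|p-z|_\infty\le2b^{-j}$. For $z=y_j+v_j$, all such $p$ lie in $[-4,4]^m$. Averaging over these $p$ and using Fubini's theorem, we obtain
\[
\int_0^1\omega(y_j+v_j,2b^{-j})\,dt\le\frac{7^{m\kappa}b^{-mj}}{(4b^{-j})^m}\int_{[-4,4]^m}\omega(p,4b^{-j})\,dp\le Cb^{-js}\le C\,2^{-12j}.
\]
The integrand on the left is bounded, so \eqref{nc} follows.

\smallskip\noindent{\bf Step 3.} {\it Summation over the scales.}

Let $g_j(z):=\int_{[0,1)^m}g(z+b^{-j}\zeta)\,d\zeta$. Comparing the averages over two nearby cubes gives $|g_j(z+p)-g_j(z)|\le mb^j|p|\,\omega(z,2b^{-j})$ for $|p|\le b^{-j}$. Thus $g_j$ is locally Lipschitz, and integration along a segment yields
\begin{equation}\label{lip}
|g_j(z+p)-g_j(z)|\le mb^j|p|\int_0^1\omega(z+\theta p,2b^{-j})\,d\theta\qquad\text{for all }z,p\in\R^m.
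\end{equation}
Put $D_j:=g_j(y_j+w_j)-g_j(y_j)$. Then $|D_0|\le Cr$. For $1\le j\le J$ write $D_j=D_j'+D_j''$, where
\[
D_j':=g_j(y_j+w_j)-g_j(y_j+w_{j-1}),\qquad D_j'':=g_j(y_j+w_{j-1})-g_j(y_j).
\]
On a $(j-1)$-interval, $w_{j-1}$ is constant and $\pi(t_j)$ is equidistributed. Hence $P_{j-1}D_j''=D_{j-1}$, and
\begin{equation}\label{tel}
\int_0^1(D_j-D_{j-1})\cdot\phi=\int_0^1D_j'\cdot\phi+\int_0^1D_j''\cdot(\phi-P_{j-1}\phi).
\end{equation}
Apply \eqref{nc} with $q=6$ to the sequence $w_0,\dots,w_{j-1},w_{j-1}+\theta(w_j-w_{j-1})$, and with $q=4$ to the sequence $\theta w_0,\dots,\theta w_{j-1},\theta w_{j-1}$. Together with \eqref{lip}, \eqref{del} and H\"older's inequality, this gives
\[
\|D_j'\|_{3/2}\le Cb^j\|\delta_j\|_2\,2^{-2j}\le Cr\,2^{-7j/4},\qquad\|D_j''\|_2\le Cb^j\|w_{j-1}\|_4\,2^{-3j}\le Cr\,b^j2^{-3j}.
\]
Also $\|\phi-P_{j-1}\phi\|_2\le CN^{-j\sigma}=C(2/b)^j$. Summing \eqref{tel}, we find $|\int_0^1D_J\cdot\phi|\le Cr$.

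Finally, $|y-y_J|_\infty\le b^{-J}$ and $|w_\infty-w_J|\le\lambda_J\le b^{-J}$. Therefore
\[
|\tilde\xi-g(y)-D_J|\le\omega(y_J+w_J,2b^{-J})+\omega(y_J,2b^{-J}).
\]
By \eqref{nc}, the $L^{3/2}$ norm of the right-hand side is at most $C2^{-8J}=Cb^{-8n}\le Cr$. With \eqref{bad}, this proves \eqref{key}.
\end{proof}

\begin{definition}\label{dith}
A function $u\in\W$ with $u(0)=u_0$ is \emph{dithered} if there are $\varrho>0$ and integers $k\ge1$, $\kappa\ge3$ with $\kappa s_{\varrho+4}\ge12$ such that the following holds, with the parameters \eqref{par}. On each of the $N^k$ equal subintervals $Q=[t_Q,t_Q+|Q|)$ of $[0,T)$,
\[
\gamma u(x,t)=z_Q(x)+b^{-k}y\big((t-t_Q)/|Q|\big)
\]
for a measurable function $z_Q$ with $|z_Q|\le\varrho$.
\end{definition}

\begin{lemma}\label{L3}
If $u$ is dithered, then $\Sol(\mathcal A(u))=\{u\}$ and $\mathcal A(u)\in\mathcal U$.
\end{lemma}

\begin{proof}
The state $u$ is non-sliding because $y$ is uniformly distributed. Let $(v,\xi)$ be any solution with load $\mathcal A(u)$, and let $t_0$ be the largest time such that $v=u$ on $[0,t_0]$. Suppose that $t_0<T$. Let $Q$ be the interval of Definition~\ref{dith} containing $t_0$, and take $I=(t_0,t_1)\subset Q$. Below, $o(1)$ denotes numbers that tend to zero as $t_1\downarrow t_0$.

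We use the space $\HH:=L^2(\R;V)\cap H^{1/2}(\R;H)$, normed through the Fourier transform in time by
\[
\|\Phi\|_\HH^2:=\int_\R\big(\|\widehat\Phi(\tau)\|_V^2+|\tau|\,\|\widehat\Phi(\tau)\|_H^2\big)\,d\tau.
\]
We have $(1+|\tau|)^{1/2}\|z\|_H\|z\|_V\le C(\|z\|_V^2+|\tau|\|z\|_H^2)$. So H($\gamma$)(i) and Proposition~\ref{Sob}(i) give
\begin{equation}\label{emb}
\int_\Gamma\|\gamma\Phi(x,\cdot)\|_{H^{1/4}(\R)}^2\,d\Gamma+\|\Phi\|_{L^4(\R;V_{1/2})}^2\le C\|\Phi\|_\HH^2.
\end{equation}
Let $w:=v-u$ on $I$ and $w:=0$ on $(-\infty,t_0]$, and extend $w$ evenly across $t_1$. Then $w\in L^2(\R;V)$ and $w'\in L^2(\R;V^*)$, so $w\in\HH$. With $f:=\F(v)-\F(u)$ and $\eta:=\xi-g(\gamma u)$, we have
\begin{equation}\label{diff}
w'+f+\gamma^*\eta=0\quad\text{on }I.
\end{equation}

The laws $G(z):=\G(x,z_Q(x)+b^{-k}z)$ satisfy the assumptions of Lemma~\ref{L2}, with $s=s_{\varrho+4}$ and with $M$ independent of $x$. Given $\Phi\in\HH$, we rescale $Q$ to $[0,1)$ and apply that lemma for a.e. $x$. The perturbation is $b^k\gamma w(x,\cdot)$, the test function is $\mathbf 1_I\gamma\Phi(x,\cdot)$, and the selection is $\xi$ on $I$ and $g(\gamma u+\gamma w)$ on $Q\setminus I$. Integrating over $\Gamma$ and using \eqref{cut} and \eqref{emb}, we obtain
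\begin{equation}\label{fb}
\Big|\int_I(\eta,\gamma\Phi)_Y\,dt\Big|\le C|I|^{1/4-\sigma}\|w\|_\HH\|\Phi\|_\HH,
\end{equation}
where $C$ does not depend on $I$.

The contribution of $B$ and $R$ to $f$ has norm in $L^2(I;V^*)$ at most
\[
L\big(\|u\|_{L^4(I;V_{1/2})}+\|v\|_{L^4(I;V_{1/2})}\big)\|w\|_{L^4(I;V_{1/2})}+L|I|\,\|w\|_{L^2(I;V)}\le o(1)\|w\|_\HH.
\]
Moreover, $\|w\|_{L^2(I;H)}\le C|I|^{1/4}\|w\|_\HH$ by \eqref{emb}. We test \eqref{diff} with $w$ and use H($\F$)(i) and \eqref{fb}. This gives the first of the following estimates, and the second follows because $A$ is Lipschitz:
\begin{equation}\label{sp}
\|w\|_{L^2(\R;V)}\le o(1)\|w\|_\HH,\qquad\|f\|_{L^2(I;V^*)}\le o(1)\|w\|_\HH.
\end{equation}
Next define $\Phi$ by $\widehat\Phi(\tau)=i\operatorname{sgn}(\tau)\widehat w(\tau)$. It is real, $\|\Phi\|_\HH=\|w\|_\HH$, and both $\Phi$ and $w'$ are odd about $t_1$. By \eqref{diff}, \eqref{fb} and \eqref{sp},
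\[
\int_\R|\tau|\,\|\widehat w\|_H^2\,d\tau=\int_\R\langle w',\Phi\rangle\,dt=2\int_I\langle w',\Phi\rangle\,dt\le o(1)\|w\|_\HH^2.
\]
Thus $\|w\|_\HH^2\le o(1)\|w\|_\HH^2$, and $w=0$ when $I$ is short. This contradicts the choice of $t_0$.
\end{proof}

It remains to produce enough dithered states. The next lemma shows that a trace may jump in time, and estimates the cost.

\begin{lemma}\label{L4}
Let $v\in\mathcal D$, and let $\theta\colon(0,T)\to\R$ be constant on each of $n$ equal subintervals. There is $U\in\W_0$ with $\gamma U=\theta\,\gamma v$ and $\|U\|_\W\le C_v'\,n^{1/4}\|\theta\|_\infty$.

In particular, an $\R^m$-valued step function $\theta$ of this kind, regarded as constant in $x$, is the trace of some $U\in\W_0$ with $\|U\|_\W\le Cn^{1/4}\|\theta\|_\infty$.
\end{lemma}

\begin{proof}
Assume $\|\theta\|_\infty=1$ and extend $\theta$ by zero to $t<0$. For $\tau>0$ we have
\[
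\|\theta-\theta(\cdot-\tau)\|_{L^2(0,T)}\le2\min\{T,n\tau\}^{1/2}.
\]
Put $\theta_i(t):=4^i\int_{t-4^{-i}}^t\theta$, $\vartheta_0:=\theta_0$ and $\vartheta_i:=\theta_i-\theta_{i-1}$. Then $\vartheta_i(0)=0$, $\sum_i\vartheta_i=\theta$ in $L^2(0,T)$, and
\[
\|\vartheta_i\|_{L^2}+4^{-i}\|\vartheta_i'\|_{L^2}\le C\min\{1,n^{1/2}2^{-i}\}.
\]
Let $U:=\sum_{i\ge0}\vartheta_i\,v_{2^{-i}}$, with the layers of H($\gamma$)(iii). Then $\gamma U=\theta\,\gamma v$, and
\[
\|U\|_\W\le CC_v\sum_{i\ge0}2^{i/2}\min\{1,n^{1/2}2^{-i}\}\le C_v'\,n^{1/4}.
\]
The last assertion follows from H($\gamma$)(ii).
\end{proof}

\begin{lemma}\label{L5}
Every $u\in\W$ with $u(0)=u_0$ is a limit in $\W$ of dithered functions.
\end{lemma}

\begin{proof}
Finite sums $\sum_i\theta_iv_i$, with $v_i\in\mathcal D$, $\theta_i\in C^1([0,T])$ and $\theta_i(0)=0$, are dense in $\W_0$. By H($u_0$), we may therefore assume that $u=u^0+\sum_i\theta_iv_i$. Then $\gamma u=\sum_i\theta_i\gamma v_i$ is bounded by some $\varrho$. Choose $\kappa\ge3$ with $\kappa s_{\varrho+4}\ge12$, and let $P_j$ average over the $N^j$ equal subintervals of $(0,T)$.

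Since $\|P_j\theta_i-P_{j-1}\theta_i\|_\infty\le CN^{-j}\le Cb^{-j}$, Lemma~\ref{L4} gives $U_j\in\W_0$ with
\[
\gamma U_j=(y_j-y_{j-1})(t/T)-\sum_i(P_j\theta_i-P_{j-1}\theta_i)\gamma v_i,\qquad\|U_j\|_\W\le CN^{j/4}b^{-j}=C\,2^{-j/4}.
\]
The functions $u+\sum_{j>k}U_j$ converge to $u$ in $\W$ as $k\to\infty$. Their traces are $P_k\gamma u+(y-y_k)(t/T)$, so they are dithered.
\end{proof}

Because $\G$ may jump, nearby states can have very different loads. The last lemma deals with this. It shows that an error in the feedback that is only weakly small can be compensated without changing the trace.

\begin{lemma}\label{L6}
Let $\{(u_n,\xi_n)\}$ be bounded in $\W\times\Y$, with $u_n(0)=u_0$ and $u_n'+\F(u_n)+\gamma^*\xi_n=\E$. Suppose that $U_n\to0$ in $\W_0$, that $u_n+U_n$ is non-sliding, and that
\[
\eta_n:=g(\gamma u_n+\gamma U_n)-\xi_n\wto0\quad\text{in }\Y.
\]
Then there are $\E_n\in\mathcal U$ with $\E_n\to\E$ in $X^*$ whose states $\tilde u_n$ satisfy $\tilde u_n-u_n\to0$ in $\Z$.
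\end{lemma}

\begin{proof}
For $v\in\mathcal D$ we have $v-v_\varepsilon\in\ker\gamma$ and $v-v_\varepsilon\to v$ in $V^*$. Hence $\ker\gamma$ is dense in $V^*$. Since $\gamma^*\colon Y\to V^*$ is compact, for each $\delta>0$ there is a bounded operator $K\colon Y\to\ker\gamma$ of finite rank with $\|K-\gamma^*\|_{Y\to V^*}\le\delta$.

The functions $W_n(t):=-\int_0^tK\eta_n$ take values in a fixed finite-dimensional subspace of $\ker\gamma$. They are equicontinuous and tend to zero pointwise, hence in $C([0,T];V)$. Also $\|W_n'+\gamma^*\eta_n\|_{X^*}\le C\delta$. Letting $\delta$ tend to zero slowly with $n$, we get $W_n\in\W_0$ with
\[
\gamma W_n=0,\qquad W_n\to0\text{ in }\Z,\qquad W_n'+\gamma^*\eta_n\to0\text{ in }X^*.
\]
The function $\bar u_n:=u_n+U_n+W_n$ is non-sliding, and
\[
\mathcal A(\bar u_n)-\E=U_n'+(W_n'+\gamma^*\eta_n)+\F(\bar u_n)-\F(u_n)\to0\quad\text{in }X^*.
\]
The map $\mathcal A$ is continuous at $\bar u_n$. So Lemma~\ref{L5} gives a dithered $\tilde u_n$ with
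\[
\|\tilde u_n-\bar u_n\|_\W+\|\mathcal A(\tilde u_n)-\mathcal A(\bar u_n)\|_{X^*}\le1/n.
\]
By Lemma~\ref{L3}, the loads $\E_n:=\mathcal A(\tilde u_n)$ have the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
We proceed in three steps.

\smallskip\noindent{\bf Step 1.} {\it $\mathcal U$ is dense in $X^*$.}

Fix $\E\in X^*$. Let $(u_n,\xi_n)$ be a solution with load $\E$ and law $g^{1/n}$. By Lemma~\ref{L1}, these solutions exist and are bounded in $\W\times\Y$. Divide $(0,T)$ into equal intervals $I_1,\dots,I_n$. Let $\zeta_1,\dots,\zeta_n$ be independent random vectors, uniformly distributed in $[0,1)^m$, and put
\[
\theta_n:=\frac1n\sum_{i=1}^n\zeta_i\mathbf 1_{I_i},\qquad\eta_n:=g(\gamma u_n+\theta_n)-g^{1/n}(\gamma u_n).
\]
Then $\|\eta_n\|_\Y\le C$ for every outcome, and $\eta_n(x,t)$ has mean zero. For fixed $t$, the $Y$-valued variables $\int_{I_i\cap(0,t)}\eta_n$ are independent and centered. Therefore
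\[
\mathbb E\Big\|\int_0^t\eta_n\Big\|_Y^2=\sum_{i=1}^n\mathbb E\Big\|\int_{I_i\cap(0,t)}\eta_n\Big\|_Y^2\le\frac Tn\,\mathbb E\|\eta_n\|_\Y^2\le\frac Cn.
\]
By Fubini's theorem, $\G(\gamma u_n+\theta_n)$ is almost surely a singleton a.e. on $\Gamma_T$. We fix an outcome with this property and with $\int_0^T\|\int_0^t\eta_n\|_Y^2\,dt\le C/n$. The sequence $\{\eta_n\}$ is bounded and its primitives tend to zero, so $\eta_n\wto0$ in $\Y$. Lemma~\ref{L4} gives $U_n\in\W_0$ with $\gamma U_n=\theta_n$ and $\|U_n\|_\W\le Cn^{-3/4}$. By Lemma~\ref{L6}, $\E$ lies in the closure of $\mathcal U$.

\smallskip\noindent{\bf Step 2.} {\it $\mathcal U$ is a $G_\delta$ set.}

The functional $\mathcal N(u):=\int_{\Gamma_T}\diam\G(\gamma u)$ is upper semicontinuous on $\Z$, by H($\G$)(i) and Fatou's lemma. By Lemma~\ref{L1}(ii), $\Sol(\E)$ is compact in $\Z$, and the nonnegative function
\[
\E\mapsto\diam_\Z\Sol(\E)+\max_{u\in\Sol(\E)}\mathcal N(u)
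\]
is upper semicontinuous on $X^*$. Its zero set is $\mathcal U$, which is therefore a $G_\delta$ set.

\smallskip\noindent{\bf Step 3.} {\it The solution is stable at every $\E\in\mathcal U$.}

Lemma~\ref{L1}(ii) and uniqueness give $u_n\to u$ in $\Z$. Since $u$ is non-sliding, \eqref{usc} gives $\xi_n\to\xi$ in $\Y$. The equation then gives $u_n'\to u'$ in $X^*$.
\end{proof}

We close the section with particular cases. Let $j(x,\cdot)\colon\R^m\to\R$ be locally Lipschitz, with Clarke derivative $j^0$ and subdifferential $\partial_Cj$. Let $\theta\colon\R^m\to[0,\infty)$ be bounded and locally H\"older, and let $\psi\colon\R^m\to\R$ be convex with at most quadratic growth. Put $\Psi(u,v):=\int_{\Gamma_T}\theta(\gamma u)\psi(\gamma v)$.

\begin{problem}\label{P2}
Given $\E\in X^*$, find $u\in\W$ with $u(0)=u_0$ such that, for all $v\in X$,
\[
\langle u'+\F(u)-\E,v-u\rangle_X+\int_{\Gamma_T}j^0(x,\gamma u;\gamma v-\gamma u)\ge\Psi(u,u)-\Psi(u,v).
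\]
\end{problem}

\begin{corollary}
Assume {\rm H($\F$), H($\gamma$), H($u_0$)}, and let $\partial_Cj$ satisfy {\rm H($\G$)}. Then Problem~\ref{P2} has exactly one solution for all $\E$ in a dense $G_\delta$ subset of $X^*$.
\end{corollary}

\begin{proof}
The inequality says that $v=u$ minimizes a continuous convex functional on $X$. By the subdifferential calculus for convex integral functionals, this is Problem~\ref{P1} with $\G(x,z)=\partial_Cj(x,z)+\theta(z)\partial\psi(z)$. This law satisfies H($\G$) by Remark~\ref{R1}(i).
\end{proof}

Next let $Du$ denote the symmetric gradient and $\nu$ the outer normal. Let $\mathbb A$ and $\mathbb B$ be Lipschitz maps on symmetric matrices, with $\mathbb A$ strongly monotone. In the weak formulations below, $\E\in X^*$ represents the applied forces and tractions.

\begin{corollary}
Let $\G$ satisfy {\rm H($\G$)} and let $u_0\in H$. Each of the following problems has exactly one weak solution $u\in\W$ with $u(0)=u_0$, for all $\E$ in a dense $G_\delta$ subset of $X^*$.
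\begin{itemize}
\item[{\rm(i)}] Dynamic viscoelastic contact for the velocity $u$, in the setting of Remark~\ref{R1}(ii) with $m=d\le3$:
\[
u_t-\operatorname{div}\mathbb T=\E,\qquad\mathbb T=\mathbb A(Du)+\mathbb B\Big(\int_0^tDu\Big),\qquad-\mathbb T\nu\in\G(x,u)\text{ on }\Gamma.
\]
\item[{\rm(ii)}] Planar incompressible flow with friction, in the setting of Remark~\ref{R1}(iii):
\[
u_t+(u\cdot\nabla)u-\operatorname{div}\mathbb A(Du)+\nabla p=\E,\qquad-(\mathbb A(Du)\nu)_\tau\in\G(x,u_\tau)\text{ on }\Gamma.
\]
\end{itemize}
\end{corollary}

\begin{proof}
Korn's inequality gives H($\F$)(i), and the elastic stress satisfies H($\F$)(iii). The remaining hypotheses were verified in Remark~\ref{R1}.
\end{proof}

\begin{remark}\label{R2}
Three natural strengthenings of Theorem~\ref{T1} are false. Take the heat equation on $\Omega=(0,1)$, with $V=H^1(\Omega)$, $\Gamma=\{0\}$ and $u_0=0$.

(i) \emph{The set $\mathcal U$ can have empty interior.} Let $\G=-\partial|\cdot|$, and let $\E$ vanish on some interval $(0,t_1)$. On this interval, $\xi=0$ gives the solution $u=0$, and $\xi=-1$ gives a nonzero solution $u\ge0$. Both continue to $(0,T)$ by Lemma~\ref{L1}. Such loads are dense in $X^*$.

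(ii) \emph{Condition H($\G$)(ii) cannot simply be dropped.} For $\G\equiv[-1,1]$, every load has infinitely many solutions.

(iii) \emph{The constraints of~\cite{ZR} cannot be admitted in general.} Let $\G=0$, fix $q\in X^*\setminus\{0\}$, and put
\[
\mathscr M(u):=\{v\in X\mid\langle q,v\rangle\le\max\{1,\langle q,u\rangle\}\}.
\]
This map has weakly closed graph, and its values contain a fixed ball around $0$. Let $u_f$ solve the linear equation with load $f$. If $\langle q,u_\E\rangle>1$, then for all small $\lambda\ge0$ the function $u=u_\E-\lambda u_q$ lies in $\mathscr M(u)$ and satisfies
\[
\langle u'+\F(u)-\E,v-u\rangle=-\lambda\langle q,v-u\rangle\ge0\quad\text{for all }v\in\mathscr M(u).
\]
So uniqueness fails on a nonempty open set of loads.
\end{remark}

\section{Nonlinear and nonsmooth optimal control problems}\label{S3}

As in~\cite{ZR}, a control is a triple $c=(e,l,\E)$. The parameter $e$ selects an operator $\F_e$, the parameter $l$ selects a law $\G_l$, and $\E\in X^*$. Let $\Lambda$ be a nonempty set of controls. We also allow a background load $f\in X^*$, which the controller does not choose. We write $\Sol(c,f)$ for the set of states of Problem~\ref{P1} with data $\F_e$, $\G_l$ and $\E+f$.

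\begin{problem}\label{P3}
Given $h\colon\Z\times\Lambda\to\R$, determine the best-case and worst-case values
\[
\mathcal C_-(f):=\inf_{c\in\Lambda}\ \inf_{u\in\Sol(c,f)}h(u,c),\qquad\mathcal C_+(f):=\inf_{c\in\Lambda}\ \sup_{u\in\Sol(c,f)}h(u,c).
\]
\end{problem}

The problem studied in~\cite{ZR} is of the first type. A controller who cannot choose among the states can only guarantee the second value. We compare the two under the following assumptions. For $q\in\R^m$ and $\rho>0$, let $C(q,\rho)$ be the open set $\{\lambda q'\mid0<\lambda<\rho,\ |q'-q|<\rho\}$.

\begin{enumerate}
\item[H($\gamma$)$'$:] H($\gamma$) holds, and $\gamma V$ is dense in $Y$.
\item[H($\G$)$'$:] H($\G$) holds. For every $(x,z)$, every extreme point $\eta$ of $\G(x,z)$ and every $\delta>0$, there are $q$ and $\rho$ such that $\G(x,z+C(q,\rho))$ lies within distance $\delta$ of $\eta$.
\item[H($h$):] $h$ is bounded below, and $h(\cdot,c)$ is continuous on $\Z$ for each $c\in\Lambda$.
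\end{enumerate}

\begin{theorem}\label{T2}
Assume {\rm H($\gamma$)$'$} and {\rm H($u_0$)}.
\begin{itemize}
\item[{\rm(i)}] Let {\rm H($\F$)} and {\rm H($\G$)$'$} hold. For every $\E\in X^*$ and every $u\in\Sol(\E)$, there are loads $\E_n\in\mathcal U$ with $\E_n\to\E$ in $X^*$ whose unique states converge to $u$ in $\Z$.
\item[{\rm(ii)}] Let {\rm H($h$)} hold, let every $\F_e$ satisfy {\rm H($\F$)}, and let every $\G_l$ satisfy {\rm H($\G$)$'$}. For every $f\in X^*$ and $\varepsilon>0$ there are $c\in\Lambda$ and $\tilde f\in X^*$ with
\[
\|\tilde f-f\|_{X^*}<\varepsilon,\qquad\Sol(c,\tilde f)=\{\tilde u\},\qquad h(\tilde u,c)<\mathcal C_-(f)+\varepsilon.
\]
Moreover, $\mathcal C_-=\mathcal C_+$ on a dense $G_\delta$ subset of $X^*$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $(u,\xi)$ be a solution. By Lemma~\ref{L6}, applied to the constant sequence $(u,\xi)$, it suffices to find $U_n\to0$ in $\W_0$ such that
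\begin{equation}\label{goal}
u+U_n\text{ is non-sliding},\qquad g(\gamma u+\gamma U_n)\wto\xi\text{ in }\Y.
\end{equation}
We prove this for every measurable selection $\xi$ of $\G(\gamma u)$. The weak topology is metrizable on bounded subsets of $\Y$. So, by Proposition~\ref{ext} and a diagonal argument, we may assume that $\xi(x,t)$ is a.e. an extreme point.

Fix $\delta>0$. For rational $q$ and $\rho$, let $E_{q,\rho}$ be the set of $(x,t)$ such that
\begin{equation}\label{cone}
|g(x,\gamma u(x,t)+p)-\xi(x,t)|\le\delta
\end{equation}
for a.e. $p\in C(q,\rho)$. These sets are measurable by Fubini's theorem, and by H($\G$)$'$ they cover $\Gamma_T$ up to a null set. The function $g(x,\cdot)$ is continuous wherever $\G(x,\cdot)$ is a singleton. Hence, on $E_{q,\rho}$, the inequality \eqref{cone} holds for every $p\in C(q,\rho)$ for which $\G(x,\gamma u+p)$ is a singleton.

Choose finitely many sets $E_{q_i,\rho_i}$ that cover $\Gamma_T$ up to measure $\delta$, and let $\rho:=\min_i\rho_i$. Let $\bar q(x,t):=q_i$ for the first $i$ with $(x,t)\in E_{q_i,\rho_i}$, and let $\bar q:=0$ elsewhere. By H($\gamma$)$'$, the space $\gamma\W_0$ is dense in $\Y$. So there is $U\in\W_0$ with $|\gamma U-\bar q|<\rho/2$ outside a set of measure $\delta$.

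For $\zeta\in\R^m$, Lemma~\ref{L4} gives $U^\zeta\in\W_0$ with $\gamma U^\zeta=\zeta$ and $\|U^\zeta\|_\W\le C|\zeta|$. Take $0<\lambda<\rho$ with $\lambda(\|U\|_\W+C\rho)<\delta$. By Fubini's theorem, $u+\lambda(U+U^\zeta)$ is non-sliding for a.e. $\zeta$. Fix such a $\zeta$ with $|\zeta|<\rho/2$, and put $U_\delta:=\lambda(U+U^\zeta)$. Then $\|U_\delta\|_\W<\delta$, and
\[
|g(\gamma u+\gamma U_\delta)-\xi|\le\delta\quad\text{outside a set of measure }2\delta.
\]
As $\delta\to0$, the functions $g(\gamma u+\gamma U_\delta)$ stay bounded in $\Y$ and converge to $\xi$ in measure, hence weakly. This proves \eqref{goal}.

(ii) Both values are finite, by H($h$) and Lemma~\ref{L1}. Choose $c=(e,l,\E)$ and $u\in\Sol(c,f)$ with $h(u,c)<\mathcal C_-(f)+\varepsilon$. Part (i), applied to the load $\E+f$, and the continuity of $h(\cdot,c)$ give $\tilde f$ and $\tilde u$. In particular,
\begin{equation}\label{gap}
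\mathcal C_+(\tilde f)<\mathcal C_-(f)+\varepsilon.
\end{equation}
For each $c$, Lemma~\ref{L1}(ii) shows that $f\mapsto\max_{u\in\Sol(c,f)}h(u,c)$ is upper semicontinuous. So is the infimum $\mathcal C_+$ of these functions. A real upper semicontinuous function on a Banach space is continuous at the points of a dense $G_\delta$ set. At such a point $f$, letting $\varepsilon\to0$ in \eqref{gap} gives $\mathcal C_+(f)\le\mathcal C_-(f)$. The opposite inequality always holds.
\end{proof}

\begin{remark}
Theorem~\ref{T2} needs no topology on $\Lambda$ and no uniformity of the hypotheses in $e$ and $l$. By Remark~\ref{R2}(i), the two values can differ for exceptional $f$, even when $\Lambda$ is a single control.

Condition H($\gamma$)$'$ holds in both settings of Remark~\ref{R1}. The cone condition in H($\G$)$'$ holds if $m=1$ and $\G(x,z)$ is the segment between the one-sided limits of the law at $z$. It also holds for $\G(z)=\theta(z)\beta(z)+g_0(z)$, where $\beta$ is maximal monotone with domain $\R^m$, and $\theta\colon\R^m\to\R$ and $g_0$ are continuous. Indeed, if $q$ exposes a point $\eta$ of $\beta(z)$, then monotonicity forces $\beta(z+\lambda q')$ to converge to $\eta$ as $\lambda\downarrow0$ and $q'\to q$. Every extreme point is a limit of exposed points.
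\end{remark}

\section{Conclusions}\label{S4}

For unconstrained evolution problems with a Lipschitz, strongly monotone principal part and a boundary law satisfying H($\G$), nonuniqueness occurs only for a meagre set of loads. This holds for downward jumps of any size and for systems without a potential or an order structure. Under the additional hypotheses of Section~\ref{S3}, the whole solution map is the closure of its single-valued part, and minimizing a continuous cost over the solution set generically gives the value that a controller can guarantee.

Genericity is meant in the sense of Baire category in $L^2(0,T;V^*)$. The results say nothing about a prescribed load or about generic smooth loads. Our proof does not cover laws with four or more components, discontinuous feedback in the interior of the domain, or principal parts with $p$-growth for $p\ne2$.

\end{document}
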